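# The Attention Theorem Beyond IIA

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker inspects items one at a time, and a manipulator steers some inspections toward a target. Gossner, Steiner, and Stewart (2021) showed that if the attention strategy is stationary and satisfies independence of irrelevant alternatives (IIA), then, under a suitable coupling, manipulation never lowers the target's cumulative attention and never raises any rival's. We derive the same conclusion from a strictly weaker sign condition. The condition is also necessary when inspections can be uninformative and the strategy is stationary and never ignores an item whose assessment can still change. Suppose in addition that there are at least three items, that each always has a positive chance of inspection, and that every assessment can be reached from every other. The conclusion then holds for every target if and only if attention shares satisfy a regularity inequality and form the stationary distribution of a Markov chain on the items whose rates out of each item depend only on that item's assessment.

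**keywords:** sequential sampling, attention, coupling, stochastic choice

**JEL codes:** D8, D91

## 1 Introduction

Advertisers, platforms, and sponsors of clinical trials all try to have their own option examined more often. The return to this effort depends on what the examiner does next. An inspection forced today may simply replace one that would have occurred tomorrow, or it may send learning down a path that favors a competitor.

Gossner, Steiner, and Stewart (2021), henceforth GSS, give conditions under which such effects never outweigh the manipulation itself. Their Attention Theorem fixes the sequence of signals that each item would generate. It then couples the baseline and manipulated processes so that, in every period, the target has been inspected at least as often under manipulation and every rival at most as often. We call this conclusion the *attention property*. GSS prove it for strategies that are stationary and satisfy IIA, and show by example that neither assumption can simply be dropped. This leaves open which strategies have the property.

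We obtain the attention property from a strictly weaker condition, *No Reversal* (Theorem 1). Forcing one inspection displaces the vector of inspection counts, and each later change of assessment transforms the displacement by an explicit matrix. No Reversal says that no feasible sequence of such transformations makes a rival's coordinate positive. It holds for all strategies covered by GSS, and also for strategies that violate IIA or stationarity.

The condition cannot be weakened further within a broad class. Suppose that inspections can be uninformative, and that the strategy is stationary and never ignores an item whose assessment can still change. Then a failure of No Reversal yields a realization of signals in which manipulation raises some rival's expected attention.

Our second result solves the condition in closed form (Theorem 2). It assumes in addition that there are at least three items, that each always has a positive chance of inspection, and that every assessment can be reached from every other. The attention property then holds for all targets exactly when the strategy is a *regular referral rule*. Under a referral rule, the decision-maker's gaze wanders among the items at rates governed by the assessment of the item she is leaving, and attention shares are the long-run frequencies of this motion. Luce's rule is a special case, but other regular referral rules violate IIA for every item.

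The argument has two steps. The first is an exact identity that carries a displacement from one period to the next. The second turns the sign of displacements into a comparison of entire paths, from which the coupling follows by Strassen's theorem. The explicit coupling of GSS is not available, because without IIA manipulation can change the order in which rivals are inspected.

**Related literature** The model and the question are due to GSS. Liang, Mu, and Syrgkanis (2022) study the same question for the optimal policy in a Gaussian model with correlated attributes; we characterize general strategies in the original model. Nie et al. (2018) use a condition like IIA to sign the bias of adaptively collected data. Hu and Simchi-Levi (2026) design a bandit algorithm under which a higher bid never lowers an arm's expected reward. They too follow a perturbation through time, but theirs is a perturbation of scores within one particular algorithm.

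Several ingredients have antecedents. Representing the derivative of a Markov semigroup by a transported vector goes back at least to Bismut (1984); Chafaï and Joulin (2013) give such formulas for birth–death chains. Our normalized matrices have the form of the saltation matrices of piecewise-smooth dynamics (di Bernardo et al., 2008). Stationary distributions serve as rankings in Brin and Page (1998), and as choice probabilities extending Luce (1959) in Ragain and Ugander (2016) and Valkanova (2024). Linear systems in which each column depends on a single variable are classical in mechanics (Stäckel, 1891). Here that structure is derived from the attention property.

## 2 Simplified setting

Consider a trial with two experimental treatments, items 1 and 2, and a control, item 3. Treatment $j\in\{1,2\}$ has a current assessment $p^j$, which is updated whenever it is administered. The next patient receives it with probability
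$$u_j(p^j)\in[1/6,\,1/3],$$
and receives the control with the remaining probability $1-u_1-u_2$.

Unless $u_1$ is constant, this design violates IIA: news about treatment 1 changes the odds of treatment 2 against the control. The theorem of GSS is therefore silent about manipulation toward treatment 1.

**Proposition 1.** *Fix any realization of outcomes and any manipulation toward one of the three items. The baseline and manipulated trials can be coupled so that, at every date, each of the other two items has been administered weakly less often in the manipulated trial.*

This is a special case of Theorem 2, as verified in Section 4.1. We give only the intuition here.

Suppose the first patient is forced to receive treatment 1. In expectation, that treatment gains $1-u_1$ patients and treatment 2 loses $u_2$. Measured in time, treatment 1 is now $(1-u_1)/u_1$ periods ahead and treatment 2 is one period behind. Each treatment advances at a speed set by its own assessment, so these time lags persist. Once the shares have moved to $u_1'$ and $u_2'$, the lags correspond to the following changes in numbers of patients:
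$$\left(u_1'\frac{1-u_1}{u_1},\;\; -u_2',\;\; u_2'-u_1'\frac{1-u_1}{u_1}\right).$$
The control absorbs the residual, which is at most $\frac13-\frac16\cdot 2=0$. Neither rival gains.

The bound $1/6$ is sharp. If both shares start at $1/3$, the first can fall below $1/6$, and outcomes can be uninformative, then the conclusion fails by Proposition 5 below.

## 3 Attention and its manipulation

A decision-maker (DM) faces items $j\in\mathcal I=\{1,\dots,I\}$, with $I\ge2$. Their values are fixed throughout and suppressed from the notation. She holds a profile of assessments $\mathbf p\in A^I$, where $A$ is countable. In each period $t=0,1,\dots$ she inspects one item. Inspecting item $k$ moves its assessment from $a$ to $b$ with probability $\phi^k(b\mid a)$ and leaves the other assessments unchanged.

We write $\mathbf p\to_k\mathbf q$ if $\mathbf q^{-k}=\mathbf p^{-k}$ and $\phi^k(q^k\mid p^k)>0$. Superscripts denote coordinates, and $e_k$ is the $k$th unit vector.

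A strategy $\alpha$ specifies a distribution $\alpha(\mathbf p,t)$ over items. It is *stationary* if it does not depend on $t$. It satisfies *IIA$i$* if the distribution of the inspected item, conditional on its not being $i$, does not depend on $p^i$ wherever it is defined. Given a baseline strategy $\beta$, a *manipulation with target $i$* is a strategy
$$\mu(\mathbf p,t)=\big(1-m(\mathbf p,t)\big)\beta(\mathbf p,t)+m(\mathbf p,t)\,e_i,\qquad m(\mathbf p,t)\in[0,1].$$
This is equivalent to the definition in GSS. We write $\mu_0$ for the manipulation that forces item $i$ in period 0 and then follows $\beta$.

A *draw* $\pi$ lists, for each item $j$, a sequence $\pi^j_0,\pi^j_1,\dots$ of assessments with $\phi^j(\pi^j_{\kappa+1}\mid\pi^j_\kappa)>0$ for all $\kappa$. The initial assessments are arbitrary. For $n\in\mathbb N^I$, let $\pi(n)=(\pi^j_{n^j})_j$. Given the draw, the vector of *cumulative focus* $K_t(\alpha)$ starts at $K_0=0$ and moves from $n$ to $n+e_j$ in period $t$ with probability $\alpha^j(\pi(n),t)$.

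**Definition.** The strategy $\beta$ has the *attention property for $i$* if, for every draw and every manipulation $\mu$ with target $i$, the two processes can be coupled so that, almost surely, for all $t$,
$$K^i_t(\mu)\ge K^i_t(\beta)\qquad\text{and}\qquad K^j_t(\mu)\le K^j_t(\beta)\ \text{ for all }j\ne i.$$

The Attention Theorem of GSS states that every stationary strategy satisfying IIA$i$ has this property.

### 3.1 Displacements

For $\mathbf p\to_k\mathbf q$ and a period $s$, define a linear map on $\mathbb R^I$ by
$$N_{k,s}(\mathbf p,\mathbf q)\,\delta=\beta^k(\mathbf p,s)\,\delta+\delta^k\big(\beta(\mathbf q,s)-\beta(\mathbf p,s)\big).\tag{1}$$
A *chain* is a sequence $\mathbf p_0\to_{k_1}\mathbf p_1\to_{k_2}\cdots\to_{k_r}\mathbf p_r$ with $r\ge0$. Given a chain, a target $i$, and a starting period $t$, let
$$\delta_0=e_i-\beta(\mathbf p_0,t),\qquad \delta_s=N_{k_s,t+s}(\mathbf p_{s-1},\mathbf p_s)\,\delta_{s-1}.$$
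We call $\delta_r$ a *displacement at $(\mathbf p_r,t+r)$*. Its coordinates sum to zero.

**Definition.** The strategy $\beta$ satisfies *No Reversal for $i$* (NR$i$) if every displacement has $\delta^j\le0$ for all $j\ne i$.

The next lemma explains the definition. Fix a draw. For a function $f$ of the counts, let
$$(P_sf)(n)=\sum_l\beta^l(\pi(n),s)f(n+e_l),\qquad \langle\delta,f\rangle_n=\sum_l\delta^lf(n+e_l).$$

**Lemma 1** (Transport Lemma). *For all $\delta$, $f$, $n$, and $s$,*
$$\langle\delta,P_sf\rangle_n=\sum_k\big\langle N_{k,s}\big(\pi(n),\pi(n+e_k)\big)\delta,\;f\big\rangle_{n+e_k}.$$

*Proof.* Let $\gamma=\beta(\pi(n),s)$. The right-hand side equals
$$\sum_{k,l}\delta^k\beta^l(\pi(n+e_k),s)f(n+e_k+e_l)+\sum_{k,l}(\gamma^k\delta^l-\delta^k\gamma^l)f(n+e_k+e_l).$$
The first sum is the left-hand side. The second vanishes because its coefficients are antisymmetric in $(k,l)$. $\square$

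### 3.2 The main result

Learning is *lazy* if $\phi^j(a\mid a)>0$ for all $j$ and $a$, so that any inspection may be uninformative. A stationary strategy is *interior* if $\beta^k(\mathbf p)>0$ whenever $\phi^k(p^k\mid p^k)<1$. Thus it ignores an item only if that item's assessment can no longer change.

**Theorem 1** (No Reversal Theorem).

1. *Every strategy satisfying NR$i$ has the attention property for $i$.*
2. *If learning is lazy and $\beta$ is stationary and interior, the following are equivalent:*
   - *(a) $\beta$ satisfies NR$i$;*
   - *(b) $\beta$ has the attention property for $i$;*
   - *(c) in every draw, $\mathbb E K^j_T(\mu_0)\le\mathbb E K^j_T(\beta)$ for all $T$ and all $j\ne i$.*

Proofs for this section are in Appendix A.1.

For a stationary strategy, steps with $\mathbf q=\mathbf p$ only rescale a displacement. Hence, for a stationary interior strategy and any learning technology, NR$i$ is exactly what is needed for the attention property to survive the addition of uninformative inspections.

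The next result shows that Theorem 1 contains the theorem of GSS.

**Proposition 2.** *Each of the following implies NR$i$.*

1. *There are distributions $g(\mathbf p^{-i})$ over the rivals and numbers $c(\mathbf p,t)\in[0,1]$ such that $\beta(\mathbf p,t)=(1-c(\mathbf p,t))e_i+c(\mathbf p,t)g(\mathbf p^{-i})$.*
2. *In every period $s$, $\mathbf p\to_i\mathbf q$ implies $\beta^l(\mathbf q,s)\le\beta^l(\mathbf p,s)$ for all $l\ne i$, and $\mathbf p\to_k\mathbf q$ with $k\ne i$ implies $\beta^l(\mathbf q,s)\ge\beta^l(\mathbf p,s)$ for all $l\notin\{i,k\}$.*

Stationarity together with IIA$i$ is the case of part 1 in which $c$ does not depend on $t$. Part 2 requires neither assumption. It covers, for example, any random-utility rule with a fixed tie-breaking order in which the target's index can only rise and the rivals' indices can only fall.

Displacements also measure the size of the effect. Let $\beta$ be stationary. If $\mathbf p\ne\mathbf q$ differ only in coordinate $k$ and $\beta^k(\mathbf p)>0$, define
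$$M(\mathbf p,\mathbf q)\,\delta=\delta+\frac{\delta^k}{\beta^k(\mathbf p)}\big(\beta(\mathbf q)-\beta(\mathbf p)\big).\tag{2}$$
Let $M(\mathbf p,\mathbf p)$ be the identity. The *normalized displacement* of a chain is
$$M(\mathbf p_{r-1},\mathbf p_r)\cdots M(\mathbf p_0,\mathbf p_1)\big(e_i-\beta(\mathbf p_0)\big).$$

**Proposition 3.** *Let $\beta$ be stationary and interior. In every draw and for every $T\ge1$,*
$$\mathbb E K_T(\mu_0)-\mathbb E K_T(\beta)=\mathbb E\Big[M(\mathbf p_{T-2},\mathbf p_{T-1})\cdots M(\mathbf p_0,\mathbf p_1)\big(e_i-\beta(\mathbf p_0)\big)\Big],\tag{3}$$
*where $\mathbf p_t=\pi(K_t(\beta))$. If learning is lazy, every normalized displacement is the limit of (3) along some sequence of draws and horizons.*

The comparison can also be made one item at a time. In particular, the effect on the target can be signed without signing the effect on each rival.

**Proposition 4.** *Fix an item $j$, possibly the target. If all displacements have $\delta^j\ge0$, then $K_T^j(\mu)$ first-order stochastically dominates $K_T^j(\beta)$ for every draw, every manipulation $\mu$, and every $T$. If all have $\delta^j\le0$, the reverse dominance holds. Both converses hold if learning is lazy and $\beta$ is stationary and interior.*

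## 4 Referral rules

No Reversal involves chains of every length. We now reduce it to conditions on the shares themselves.

A stationary strategy $\beta$ is a *referral rule* if there are rates $r_{jl}(a)\ge0$, for $j\ne l$ and $a\in A$, with the following property. For each $\mathbf p$, the continuous-time Markov chain on $\mathcal I$ that moves from $j$ to $l$ at rate $r_{jl}(p^j)$ is irreducible and has stationary distribution $\beta(\mathbf p)$. Luce's rule, $\beta^j(\mathbf p)\propto w_j(p^j)>0$, is the case $r_{jl}(a)=1/w_j(a)$.

A stationary strategy is *regular at $i$* if, whenever $\mathbf p^{-i}=\mathbf q^{-i}$,
$$\big(1-\beta^i(\mathbf p)\big)\beta^j(\mathbf q)\le\beta^j(\mathbf p)\qquad\text{for all }j\ne i.\tag{4}$$
In words, no news about $i$ gives a rival more attention than it would get if the share of $i$ were divided proportionally among the rivals. IIA$i$ implies (4).

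A stationary strategy is *fully mixed* if all its shares are positive. Learning is *communicating* if each item's assessment can move from any value to any other in finitely many inspections.

**Theorem 2** (Referral Theorem).

1. *For any learning technology, a referral rule that is regular at $i$ has the attention property for $i$.*
2. *Suppose $I\ge3$, learning is lazy and communicating, and $\beta$ is stationary and fully mixed. Then $\beta$ has the attention property for every target if and only if it is a referral rule that is regular at every item.*

Proofs for this section are in Appendix A.2. The idea behind part 2 is that, with communicating learning, a cycle of assessments can be traversed any number of times in either direction. If some cycle altered displacements, repeating it would eventually violate No Reversal for one of the targets. Displacements therefore depend only on the endpoints of a chain, and this yields the rates $r_{jl}$.

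Without communicating learning, many more strategies may qualify. Suppose $A$ is finite and an assessment, once left, is never revisited. There are then finitely many normalized displacements, each continuous in $\beta$. At a Luce rule their rival coordinates are strictly negative, by the proof of Proposition 2. Hence every stationary strategy close enough to a given Luce rule has the attention property for all targets.

### 4.1 Examples: strategies that violate IIA

The design in Section 2 is the referral rule with
$$r_{12}=r_{21}=r_{31}=r_{32}=1,\qquad r_{j3}=1/u_j-2\quad(j=1,2).$$
Indeed, the flows into and out of item $j\in\{1,2\}$ both equal $1-u_j$.

Regularity at item 3 is trivial. At item 1, inequality (4) is trivial for $j=2$. For $j=3$ it reads $u_1u_2\le(1-u_1)u_1'$, where $u_1=u_1(p^1)$ and $u_1'=u_1(q^1)$. This holds because the left side is at most $1/9$ and the right side is at least $1/9$. Item 2 is symmetric, which proves Proposition 1.

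IIA can also fail for all items at once. Place three items on a circle, with indices taken modulo 3. The gaze moves from $j$ to $j+1$ at rate $a_j$ and to $j-1$ at rate $1-a_j$, where $a_j=a_j(p^j)\in[2/5,3/5]$ is nonconstant. Then
$$\beta^j\ \propto\ 1-a_{j+1}(1-a_{j+2})\ \in\ [16/25,\,21/25].$$
The ratio $\beta^{i+1}/\beta^{i+2}$ is strictly increasing in $a_i$, so IIA$i$ fails for each $i$. Yet $\beta^j(\mathbf q)\le21/53$, while $\beta^j(\mathbf p)/(1-\beta^i(\mathbf p))\ge16/37>21/53$. The rule is thus regular at every item and has the attention property for every target.

### 4.2 When IIA is necessary

Regularity is necessary even for strategies that are not interior.

**Proposition 5.** *Let learning be lazy, and let $\beta$ be stationary with the attention property for $i$. Then (4) holds whenever $\mathbf p^{-i}=\mathbf q^{-i}$ and $q^i$ can be reached from $p^i$.*

**Corollary 1.** *Let learning be lazy and communicating, and let $\beta$ be stationary. Suppose that, for each $\mathbf p^{-i}$, the function $\beta^i(\cdot,\mathbf p^{-i})$ either has infimum zero or is identically one. Then $\beta$ has the attention property for $i$ if and only if it satisfies IIA$i$.*

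The corollary covers all pure stationary strategies. It also explains why the examples above keep each item's share away from zero.

### 4.3 Counterexamples: two bandit algorithms

Consider $\varepsilon$-greedy sampling with three items, $A=\{0,\dots,4\}$, and all transitions feasible. The item with the highest assessment has share $0.8$ and the others have $0.1$ each, with ties broken by label. For target 1, formula (2) gives the following normalized displacements along a chain.

| Profile | Normalized displacement |
|---|---|
| $(4,3,0)$ | $(0.2,\,-0.1,\,-0.1)$ |
| $(2,3,0)$ | $(0.025,\,0.075,\,-0.1)$ |
| $(2,3,4)$ | $(0.025,\,0.775,\,-0.8)$ |
| $(2,1,4)$ | $(0.025,\,0.775,\,-0.8)$ |
| $(2,1,0)$ | $(-0.675,\,0.775,\,-0.1)$ |

By Proposition 3, there are draws in which forcing one inspection of item 1 *reduces* its expected cumulative focus, by an amount arbitrarily close to $0.675$.

Now consider Thompson sampling with Bernoulli arms whose feedback is sometimes missing. With posteriors $\mathrm{Beta}(1,1)$, $\mathrm{Beta}(1,1)$, and $\mathrm{Beta}(1,2)$, the shares are $(5/12,5/12,1/6)$. As arm 1 accumulates failures, the share of arm 3 tends to $1/3$. Since $\frac7{12}\cdot\frac13>\frac16$, Proposition 5 shows that the attention property fails for arm 1.

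## 5 Manipulation of choice

In a bandit problem, an inspection is a choice, so the attention property directly orders cumulative demands.

For one-shot choice, give each item a set of acceptable assessments that excludes its initial one. The DM chooses the first item whose assessment becomes acceptable. She takes an outside option if this does not happen by a deadline, which may be infinite.

**Corollary 2.** *Suppose $\beta$ satisfies NR$i$. For every $t$, manipulation toward $i$ weakly raises the probability that $i$ is chosen by period $t$, and weakly lowers the probability that some rival is chosen by period $t$.*

*Proof.* Fix a draw and use the coupling of Theorem 1, letting both processes continue after the choice. Let $\kappa^j\le\infty$ be the number of inspections after which item $j$ first becomes acceptable.

Suppose the baseline process chooses $i$ at time $\tau$. Then $K^i_\tau(\mu)\ge\kappa^i$, and $K^j_\tau(\mu)\le K^j_\tau(\beta)<\kappa^j$ for all $j\ne i$. So the manipulated process has chosen $i$ by time $\tau$.

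Suppose instead that the manipulated process chooses a rival $j$ at time $\tau$. Then $K^j_\tau(\beta)\ge\kappa^j$ and $K^i_\tau(\beta)\le K^i_\tau(\mu)<\kappa^i$. So the baseline process has chosen some rival by time $\tau$. Averaging over draws completes the proof. $\square$

GSS also show that the one-shot demand for each rival separately falls. Their argument uses IIA a second time, to preserve the order in which rivals are inspected. We do not claim that comparison under No Reversal.

## 6 Summary and discussion

The conclusion of the Attention Theorem follows from a sign condition on displacements that is strictly weaker than stationarity and IIA. With lazy learning, the condition is necessary for stationary interior strategies. With lazy and communicating learning there are two closed-form answers for stationary strategies. If the target's share can always be driven to zero, IIA is exactly the right assumption. If the strategy is fully mixed over at least three items, the property holds for all targets precisely for regular referral rules.

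Our necessity results concern the comparison in every draw. A strategy that fails them may still behave well on average over draws for a particular signal distribution. We also leave open the exact condition for non-stationary strategies, and for stationary ones that are neither interior nor covered by Corollary 1.

# Appendix

## A Proofs

### A.1 Proofs for Section 3

We use the following form of Strassen's theorem (Strassen, 1965; Kamae, Krengel, and O'Brien, 1977). Let $Y$ and $Y'$ take values in a finite partially ordered set. If $\mathbb EF(Y')\ge\mathbb EF(Y)$ for every nondecreasing $F$, then they can be coupled so that $Y'\succeq Y$ almost surely.

*Proof of Theorem 1, part 1.* Fix a draw, a manipulation $\mu$, and a horizon $T$. Let $X_t=\{n\in\mathbb N^I:\sum_jn^j=t\}$, ordered by $n\succeq n'$ if $n^j\le n'^j$ for all $j\ne i$. Note that $n\succeq n'$ implies $n^i\ge n'^i$. Let $F$ be nondecreasing on $X_1\times\dots\times X_T$ in the product order.

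For $x\in X_1\times\dots\times X_t$ and $n\in X_t$, define $V_t(x;n)$ by backward induction. Set $V_T(x;n)=F(x)$. For $t<T$, set
$$f_x(n')=V_{t+1}\big((x,n');n'\big)\quad(n'\in X_{t+1}),\qquad V_t(x;\cdot)=P_tf_x.$$
Thus $V_t(x;n)$ is the expectation of $F$ when its first $t$ arguments are frozen at $x$ and the rest follow the baseline process from $n$. We do not require $x$ to be a possible path or to end at $n$. For fixed $n$, backward induction shows that $V_t(x;n)$ is nondecreasing in $x$.

We claim that, for all $t<T$, all $x$, all $n\in X_t$, and every displacement $\delta$ at $(\pi(n),t)$,
$$\langle\delta,f_x\rangle_n\ge0.\tag{5}$$
The proof is by backward induction on $t$. Let $y=(x,n+e_i)$. Since $n+e_i\succeq n+e_j$, we have
$$f_x(n+e_j)\le V_{t+1}(y;n+e_j)\qquad\text{for all }j,$$
with equality for $j=i$. By NR$i$, $\delta^j\le0$ for $j\ne i$. Therefore
$$\langle\delta,f_x\rangle_n\ge\big\langle\delta,V_{t+1}(y;\cdot)\big\rangle_n.$$
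If $t+1=T$, the right side is $F(y)\sum_j\delta^j=0$. Otherwise it equals $\langle\delta,P_{t+1}f_y\rangle_n$. By the Transport Lemma, this is a sum over $k$ of terms $\langle\delta',f_y\rangle_{n+e_k}$, where $\delta'$ is a displacement at $(\pi(n+e_k),t+1)$. Each term is nonnegative by the induction hypothesis, which proves (5).

Now run the manipulated process, and let $Z_t=V_t((K_1,\dots,K_t);K_t)$. Conditional on a history $x=(K_1,\dots,K_t)$ with $K_t=n$, the expectation of $Z_{t+1}-Z_t$ is
$$m(\pi(n),t)\,\big\langle e_i-\beta(\pi(n),t),\,f_x\big\rangle_n.$$
This is nonnegative by (5), applied to a chain of length zero. Since $Z_0$ is the baseline expectation of $F$, and $Z_T$ is $F$ evaluated along the manipulated path,
$$\mathbb EF\big(K_1(\mu),\dots,K_T(\mu)\big)\ge\mathbb EF\big(K_1(\beta),\dots,K_T(\beta)\big).$$
Strassen's theorem gives a coupling with $K_t(\mu)\succeq K_t(\beta)$ for all $t\le T$.

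Extend this coupling by running the two processes independently after $T$. The result is a law on the compact space $\mathcal I^{\mathbb N}\times\mathcal I^{\mathbb N}$ of pairs of inspection sequences. Any weak limit point as $T\to\infty$ has the correct marginals and satisfies all the inequalities, each of which defines a closed set.

The coupling can also be constructed jointly with a random draw, as in GSS. For each $T$ it can be chosen as a function of finitely many terms of the draw, so it is measurable. The resulting joint laws are tight because the law of the draw is fixed, and the same limiting argument applies. $\square$

*Proof of Proposition 2.* For part 1, let $z(\mathbf p)=e_i-g(\mathbf p^{-i})$, so that $\beta(\mathbf p,s)=e_i-c(\mathbf p,s)z(\mathbf p)$. We show that every displacement at $(\mathbf p,t)$ is a nonnegative multiple of $z(\mathbf p)$. This is true for chains of length zero. Substituting in (1), and using $z(\mathbf q)=z(\mathbf p)$ when $k=i$, gives
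$$N_{k,s}(\mathbf p,\mathbf q)z(\mathbf p)=\begin{cases}\big(1-c(\mathbf q,s)\big)z(\mathbf q)&\text{if }k=i,\\ g^k(\mathbf p^{-i})\,c(\mathbf q,s)\,z(\mathbf q)&\text{if }k\ne i.\end{cases}$$
The claim follows by induction.

For part 2, suppose $\delta$ sums to zero and $\delta^j\le0$ for all $j\ne i$, so that $\delta^i\ge0$. Consider coordinate $l\ne i$ of (1). If $l=k$, it equals $\beta^k(\mathbf q,s)\delta^k\le0$. If $l\ne k$, both of its terms are nonpositive by assumption. Induction on the length of the chain gives NR$i$. $\square$

*Proof of Proposition 3.* For any $f$,
$$\mathbb Ef(K_T(\mu_0))-\mathbb Ef(K_T(\beta))=\big\langle e_i-\beta(\mathbf p_0),\,P_1\cdots P_{T-1}f\big\rangle_0.$$
Take $f(n)=n^j$ and apply the Transport Lemma $T-1$ times. Since $\langle\delta,f\rangle_n=\delta^j$ whenever $\delta$ sums to zero, the left side of (3) is the sum, over all sequences $(k_1,\dots,k_{T-1})$, of the displacement of the chain that the sequence generates in the draw.

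Interiority implies that the draw has the following property:
$$\beta^k(\pi(n))=0\quad\Longrightarrow\quad\pi(n+e_k)=\pi(n).\tag{6}$$
Under (6), every step satisfies $N_{k,s}(\mathbf p,\mathbf q)=\beta^k(\mathbf p)M(\mathbf p,\mathbf q)$, with both sides zero if $\beta^k(\mathbf p)=0$. The product of the scalar factors along a sequence is its baseline probability. This proves (3), and shows that (3) holds for any stationary strategy in any draw satisfying (6).

Now let learning be lazy and fix a chain. Delete all steps with $\mathbf p_s=\mathbf p_{s-1}$, which does not change its normalized displacement. If no step remains, take $T=1$. Otherwise $b=\min_s\beta^{k_s}(\mathbf p_{s-1})>0$ by interiority.

For a large integer $L$, consider the draw that starts at $\mathbf p_0$ and in which, for $s=1,\dots,r$, the assessment of item $k_s$ changes to $p_s^{k_s}$ at that item's $L^s$-th inspection. Call this change $s$. All other inspections are uninformative, which laziness permits.

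Let $t_0=0$ and $t_s=t_{s-1}+\lceil2L^s/b\rceil$. For large $L$ we have $t_s<L^{s+1}$ for all $s\le r$, so no change after the $s$th can occur by time $t_s$. Let $E_s$ be the event that, under $\beta$, changes $1,\dots,s$ occur in that order by time $t_s$.

On $E_{s-1}$, the profile at time $t_{s-1}$ is $\mathbf p_{s-1}$. From then until change $s$ or time $t_s$, whichever comes first, item $k_s$ is inspected with probability at least $b$ in each period. Hence
$$\Pr(E_s\mid E_{s-1})\ge\Pr\big(\mathrm{Bin}(\lceil2L^s/b\rceil,b)\ge L^s\big)\longrightarrow1\qquad\text{as }L\to\infty.$$
It follows that $\Pr(E_r)\to1$.

Take $T=t_r+1$. On $E_r$, the vector inside the expectation in (3) is the normalized displacement of the chain. On every path it involves at most $r$ matrices other than the identity, taken from a finite set that does not depend on $L$. It is therefore bounded uniformly in $L$, and (3) converges to the normalized displacement. $\square$

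*Proof of Theorem 1, part 2.* Part 1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Under (c), Proposition 3 implies that every normalized displacement has nonpositive rival coordinates. Each displacement is the normalized displacement of its chain multiplied by $\prod_s\beta^{k_s}(\mathbf p_{s-1})\ge0$. This gives (a). $\square$

*Proof of Proposition 4.* Let $h$ be nondecreasing, and set $U_T(n)=h(n^j)$ and $U_t=P_tU_{t+1}$. Telescoping $U_t$ along the manipulated process gives
$$\mathbb Eh(K_T^j(\mu))-\mathbb Eh(K_T^j(\beta))=\sum_{t<T}\mathbb E\Big[m(\pi(K_t),t)\,\big\langle e_i-\beta(\pi(K_t),t),\,U_{t+1}\big\rangle_{K_t}\Big].$$
By repeated use of the Transport Lemma, each inner product is a sum of terms $\delta^j\big(h(n^j+1)-h(n^j)\big)$, where $\delta$ is a displacement. This proves both dominance statements. The converses follow from Proposition 3, as in the preceding proof. $\square$

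### A.2 Proofs for Section 4

Suppose $\mathbf p$ and $\mathbf q$ differ at most in coordinate $k$ and $\beta^k(\mathbf p)>0$. Then $M(\mathbf p,\mathbf q)$ is the unique linear map that fixes $e_l$ for all $l\ne k$ and sends $\beta(\mathbf p)$ to $\beta(\mathbf q)$. It preserves coordinate sums and has determinant $\beta^k(\mathbf q)/\beta^k(\mathbf p)$.

By uniqueness, if $\mathbf p$, $\mathbf q$, and $\mathbf q'$ differ only in coordinate $k$ and $\beta^k(\mathbf p),\beta^k(\mathbf q)>0$, then
$$M(\mathbf q,\mathbf q')M(\mathbf p,\mathbf q)=M(\mathbf p,\mathbf q').\tag{7}$$
When $k=i$, direct calculation gives
$$\Big[M(\mathbf p,\mathbf q)\big(e_i-\beta(\mathbf p)\big)\Big]^j=\frac{(1-\beta^i(\mathbf p))\beta^j(\mathbf q)-\beta^j(\mathbf p)}{\beta^i(\mathbf p)}\qquad\text{for }j\ne i.\tag{8}$$

*Proof of Theorem 2, part 1.* Let $x_j(a)=\sum_{l\ne j}r_{jl}(a)(e_l-e_j)$, and define $R(\mathbf p)\delta=\sum_j\delta^jx_j(p^j)$. By irreducibility, $\beta$ is fully mixed and the kernel of $R(\mathbf p)$ is spanned by $\beta(\mathbf p)$. In particular, $R(\mathbf p)$ is injective on vectors that sum to zero.

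If $\mathbf p$ and $\mathbf q$ differ at most in coordinate $k$, then
$$R(\mathbf q)M(\mathbf p,\mathbf q)=R(\mathbf p),$$
because the two sides agree on $e_l$ for $l\ne k$ and both annihilate $\beta(\mathbf p)$.

Let $\delta$ be the normalized displacement of a chain from $\mathbf p_0$ to $\mathbf q$. Then
$$R(\mathbf q)\delta=R(\mathbf p_0)\big(e_i-\beta(\mathbf p_0)\big)=x_i(p_0^i).$$
Let $\mathbf p=(p_0^i,\mathbf q^{-i})$. The vector $M(\mathbf p,\mathbf q)(e_i-\beta(\mathbf p))$ has the same image under $R(\mathbf q)$ and also sums to zero, so it equals $\delta$. By (8) and regularity, $\delta^j\le0$ for all $j\ne i$. Thus NR$i$ holds, and Theorem 1 applies. $\square$

*Proof of Theorem 2, part 2.* Sufficiency is part 1. For necessity, Theorem 1 shows that NR$i$ holds for every $i$.

A *walk* is a sequence of profiles in which consecutive terms differ in at most one coordinate. Its *matrix* is the product of the maps $M$ along it. Since learning is communicating, (7) allows any walk to be refined into a chain with the same matrix. Therefore, if $G$ is the matrix of a walk starting at $\mathbf p$,
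$$\big[G(e_i-\beta(\mathbf p))\big]^l\le0\qquad\text{for all }i\text{ and all }l\ne i.\tag{9}$$
Applied to one-step walks, (8) and (9) give regularity at every item. It remains to construct the rates.

*Step 1: rectangles have the identity matrix.* Fix $\mathbf p$ and items $j\ne k$, and write $\beta=\beta(\mathbf p)$. Let $G$ be the matrix of a walk that changes coordinate $j$, changes coordinate $k$, restores $j$, and then restores $k$. By (7), the reverse walk has matrix $G^{-1}$. Hence (9) applies to $G^n$ for every $n\in\mathbb Z$.

The map $G$ fixes $\beta$ and each $e_l$ with $l\notin\{j,k\}$. These $I-1$ vectors span the kernel of the functional
$$\lambda(\delta)=\delta^j/\beta^j-\delta^k/\beta^k.$$
So $G\delta=\delta+\lambda(\delta)w$ for some vector $w$, and $w$ sums to zero because $G$ preserves sums.

Let $\rho=\det G=1+\lambda(w)$, which is positive. Replacing $G$ by $G^{-1}$ if necessary, assume $\rho\le1$. For $n\in\mathbb Z$,
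$$G^n\delta=\delta+c_n\lambda(\delta)w,\qquad c_n=\begin{cases}(1-\rho^n)/(1-\rho)&\text{if }\rho<1,\\ n&\text{if }\rho=1.\end{cases}$$
In both cases $c_n\to-\infty$ as $n\to-\infty$.

We have $\lambda(e_j-\beta)=1/\beta^j$ and $\lambda(e_k-\beta)=-1/\beta^k$. For $l\notin\{j,k\}$, applying (9) to targets $j$ and $k$ gives
$$-\beta^l+c_nw^l/\beta^j\le0\qquad\text{and}\qquad-\beta^l-c_nw^l/\beta^k\le0$$
for all $n$. Since $c_n$ is unbounded, $w^l=0$. Thus $w=y(e_k-e_j)$ for some scalar $y$, and
$$1-\rho=y\,(1/\beta^j+1/\beta^k).$$

Suppose $\rho<1$. As $n\to+\infty$, coordinate $k$ of $G^n(e_j-\beta)$ converges to
$$-\beta^k+\frac{y}{(1-\rho)\beta^j}=-\beta^k+\frac{\beta^k}{\beta^j+\beta^k}.$$
This is positive, because $I\ge3$ and full mixing imply $\beta^j+\beta^k<1$. That contradicts (9). Hence $\rho=1$, so $y=0$ and $G$ is the identity.

*Step 2: the matrix of a walk depends only on its endpoints.* By Step 1, consecutive moves in different coordinates can be interchanged without changing the matrix. By (7), consecutive moves in the same coordinate can be merged. Any walk can thus be reduced to the one with the same endpoints that moves coordinates $1,\dots,I$ once each, in that order.

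*Step 3: the rates.* Fix a reference profile $\mathbf o$, and let $\Phi(\mathbf p)$ be the matrix of any walk from $\mathbf p$ to $\mathbf o$. It is invertible, preserves sums, and satisfies $\Phi(\mathbf p)\beta(\mathbf p)=\beta(\mathbf o)$.

Choose a walk that moves coordinate $j$ last. All earlier moves fix $e_j$, so $\Phi(\mathbf p)e_j=M\big((p^j,\mathbf o^{-j}),\mathbf o\big)e_j$, which depends only on $p^j$. We may therefore define
$$x_j(p^j)=\beta(\mathbf o)-\Phi(\mathbf p)e_j=-\Phi(\mathbf p)\big(e_j-\beta(\mathbf p)\big).$$
This vector sums to zero, and by (9) its coordinates $r_{jl}(p^j):=x_j^l(p^j)$ for $l\ne j$ are nonnegative. So $x_1(p^1),\dots,x_I(p^I)$ are the rows of a Markov generator. Moreover,
$$\sum_j\beta^j(\mathbf p)\,x_j(p^j)=\beta(\mathbf o)-\Phi(\mathbf p)\beta(\mathbf p)=0,$$
so $\beta(\mathbf p)$ is a stationary distribution.

The differences between rows are the vectors $\Phi(\mathbf p)(e_k-e_j)$, which span a space of dimension $I-1$. The stationary distribution is therefore unique. Since it has full support, the chain is irreducible. Hence $\beta$ is a referral rule. $\square$

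*Proof of Proposition 5.* The case $\mathbf p=\mathbf q$ is trivial. Otherwise, take a chain $\mathbf p=\mathbf z_0\to_i\cdots\to_i\mathbf z_r=\mathbf q$. Consider the draw in which item $i$ follows this chain and then stays at $q^i$, while the rivals' assessments never change.

First suppose $\beta^i(\mathbf z_s)>0$ for all $s<r$. The draw satisfies (6), so (3) holds. The baseline process reaches $\mathbf q$ almost surely, and the vector inside the expectation in (3) takes finitely many values. By (7), as $T\to\infty$, (3) converges to $M(\mathbf p,\mathbf q)(e_i-\beta(\mathbf p))$. The attention property and (8) give (4).

Otherwise, let $s<r$ be the first index with $\beta^i(\mathbf z_s)=0$. By the previous case, or trivially if $s=0$,
$$\big(1-\beta^i(\mathbf p)\big)\beta^j(\mathbf z_s)\le\beta^j(\mathbf p).$$
Now start the draw at $\mathbf z_s$. The baseline process never inspects $i$, so $\mathbb EK_T^j(\beta)=T\beta^j(\mathbf z_s)$. The manipulation that forces $i$ in the first $r-s$ periods gives $\mathbb EK_T^j(\mu)=(T-r+s)\beta^j(\mathbf q)$ for $T\ge r-s$. Letting $T\to\infty$, the attention property yields $\beta^j(\mathbf q)\le\beta^j(\mathbf z_s)$. Combining the two inequalities gives (4). $\square$

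*Proof of Corollary 1.* Sufficiency follows from Proposition 2 and Theorem 1. For necessity, fix $\mathbf p^{-i}$. If $\beta^i(\cdot,\mathbf p^{-i})$ is identically one, there is nothing to check.

Otherwise, choose assessments $a_n$ such that $\beta(a_n,\mathbf p^{-i})$ converges to a distribution $\gamma$ with $\gamma^i=0$. For every $p^i$ with $\beta^i(\mathbf p)<1$, Proposition 5 gives
$$\gamma^j\le\frac{\beta^j(\mathbf p)}{1-\beta^i(\mathbf p)}\qquad\text{for all }j\ne i.$$
Both sides sum to one over the rivals, so equality holds. Since $\gamma$ does not depend on $p^i$, the strategy satisfies IIA$i$. $\square$
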